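# A memory–query tradeoff for finite-sum monotone inclusions with fixed-step resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finding a zero of a sum of $n$ maximally monotone operators on $\mathbb R^d$, each accessed through its resolvent with unit step size. Let $K$ be the ratio between a bound on the norm of a primal–dual solution and the target residual. We prove that every randomized algorithm that keeps $S\le c\,nd$ bits between oracle calls needs $\Omega(nK\min\{K,nd/S\})$ calls. Here $c$ is an absolute constant, $n$ and $K$ exceed an absolute constant, and $d\gtrsim nK^3\log(nK)$. The algorithm need not be linear, stationary or frugal.

Up to logarithmic factors, the bound is tight at both ends. The variance reduced complexity $nK$ requires a table of $n$ vectors, and for $Kd\lesssim S\le nd/K$ the complexity is $nK^2$. We prove the same lower bound for mean-square Lipschitz monotone problems with local variables and forward evaluations. A weaker polynomial tradeoff holds for adaptive resolvent step sizes that are bounded from below.

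**Keywords** Monotone inclusions · Variance reduction · Resolvent splitting · Minimal lifting · Memory lower bounds

## 1 Introduction

We study the monotone inclusion

$$\text{find } x^*\in\mathbb R^d \text{ such that } 0\in\sum_{i=1}^n A_i(x^*), \tag{1}$$

where each $A_i$ is maximally monotone and is available through its resolvent $J_{A_i}=(I+A_i)^{-1}$. Examples include nonsmooth finite-sum saddle point problems and variational inequalities (VIs) over an intersection of many sets.

When all but one of the summands are Lipschitz and can be evaluated directly, variance reduction needs very little memory. The method of Alacaoglu, Malitsky and Cevher [2] converges under monotonicity alone, with a constant step size, and stores a constant number of vectors. It recomputes the correction for component $i$ from one snapshot point whenever that correction is needed.

For a set-valued $A_i$, a point does not determine the relevant element of $A_i(x)$. Constant step size methods for (1), such as product space Douglas–Rachford splitting and Point-SAGA [13, 22], keep a table with one vector per operator. This table cannot be removed from frugal linear fixed point iterations [16, 21]. However, snapshot methods lie outside that class: they are randomized, and they call the same operator several times in order to save memory. We ask whether any algorithm can avoid the table without losing the complexity of variance reduction.

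**Contributions** We give a negative answer for fixed-step resolvents in high dimension. With $K$ as in the abstract, and for $n,K\ge C$, $d\ge CnK^3\log(nK)$ and $S\le c\,nd$, every algorithm with $S$ bits of memory needs at least

$$c\,nK\min\Big\{K,\frac{nd}{S}\Big\}$$

calls (Theorem 3.1). A table gives $\tilde O(nK)$ calls, and recomputing the table from $\tilde O(K)$ snapshots gives $\tilde O(nK^2)$ calls (Theorem 3.2). Hence the table has near-optimal size. Moreover, whenever the snapshots fit in memory and $S\le nd/K$, plain recomputation is near-optimal. Section 4 treats Lipschitz problems in which each component owns a block of variables, and resolvents with varying step sizes.

### 1.1 Related works

Variance reduction was developed for minimization [15], and then for strongly monotone [5] and monotone problems [2]. For mean-square Lipschitz components, the complexity $n+\sqrt nL/\epsilon$ was obtained for the gap in [1] and, up to logarithms, for the residual in [11]. Zhou [25] removes the logarithms and proves a matching bound for linear-span methods. A snapshot method with component resolvents appears in [22], under strong monotonicity and a similarity assumption. Lower bounds for component proximal oracles with unlimited memory are in [23].

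The closest results to ours concern minimal lifting. Ryu [21] proved that three operators cannot be split without lifting. Malitsky and Tam [16] showed that a frugal resolvent splitting of $n$ operators must store $n-1$ vectors; see also [4, 18]. Such a splitting repeats one fixed map, built from linear operations and one call to each $J_{A_i}$. We use the same oracle and allow all algorithms. In exchange, our result is asymptotic and concerns the rate, so neither statement implies the other.

**Table 1** Memory requirements for (1) with the oracle $J_{A_i}$. The second row requires the hypotheses of Theorem 3.1.

| | Methods | Memory | Oracle calls |
|---|---|---|---|
| [16] | All frugal resolvent splittings | At least $n-1$ vectors | Not addressed |
| Theorem 3.1 | All randomized algorithms | $S$ bits | $\Omega(nK\min\{K,nd/S\})$ |
| Theorem 3.2(a) | Algorithm 1, table | $\tilde O(nd)$ bits | $\tilde O(nK)$ |
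| Theorem 3.2(b) | Algorithm 1, snapshots | $\tilde O(Kd)$ bits | $\tilde O(nK^2)$ |

Our memory model comes from [17, 24]. The tradeoffs proved in it for nonsmooth convex minimization [8, 12, 17] concern accuracies that are at most an inverse power of $d$, where the competitor is a cutting plane method. Ours holds for fixed accuracy and arbitrarily large $d$. To our knowledge, it is the first memory lower bound for operator splitting that places no structural condition on the algorithm.

Several of our tools are known. Shift operators are the usual hard instances for nonexpansive maps [19]. Random directions hidden by a dead zone are used in [23], and the conditional law of a queried Haar matrix is used in [14]. Cutting a computation into epochs and taking a union bound over memory states goes back to [9]. Comparing a discrete token process with diffusion is standard in load balancing [20]. The new ingredient is a sorting construction that lets one subproblem block progress on another while preserving monotonicity.

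### 1.2 Preliminaries and notation

Norms are Euclidean, $s_+=\max\{s,0\}$, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin. The notation $\tilde O$ hides powers of $\log(nK)$. We use four standard facts.

- If $\Phi$ is nonexpansive on $\mathbb R^d$, there is a maximally monotone $A$ with $J_A=(I+\Phi)/2$. It satisfies $u\in A(y)$ if and only if $\Phi(y+u)=y-u$ [7, Chapter 23].
- Sorting the entries of a vector is nonexpansive, by the rearrangement inequality.
- If $g$ is uniform on the unit sphere of $\mathbb R^D$ and $v$ is fixed, then $\mathbb P(\langle g,v\rangle>\delta\|v\|)\le e^{-D\delta^2/2}$ for $0<\delta<1$ [6, Lemma 2.2].
- For all sufficiently large $n$, there is a simple $16$-regular graph on $n$ vertices whose second largest adjacency eigenvalue is at most $8$ [3].

Accuracy is measured by the Kuhn–Tucker residual

$$\operatorname{Res}(x)=\inf\Big\{\Big(\big\|\textstyle\sum_i u_i\big\|^2+\sum_i\|y_i-x\|^2\Big)^{1/2}: u_i\in A_i(y_i)\ \forall i\Big\}.$$

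An algorithm has to return only $x$, and not the pairs $(y_i,u_i)$.

An **$S$-bit algorithm** has a random seed $\omega$ and states $\sigma_t\in\{0,1\}^S$, with $\sigma_0=0$. At time $t$ it chooses a query $(i,v)$ as a function of $(t,\omega,\sigma_{t-1})$. It then computes $\sigma_t$ from $(t,\omega,\sigma_{t-1})$ and the exact answer $J_{A_i}(v)$. After $T$ calls it returns a function of $(\omega,\sigma_T)$. All these functions are arbitrary measurable maps. The seed and the workspace used within one step are free.

**Assumption 1**

(a) $A_1,\dots,A_n:\mathbb R^d\rightrightarrows\mathbb R^d$ are maximally monotone.

(b) There are $x^*$ and $u_i^*\in A_i(x^*)$ with $\sum_iu_i^*=0$ and $\|x^*\|^2+\sum_i\|u_i^*\|^2\le R^2$.

We put $K=R/\epsilon$. Let $T(S)$ be the least $T$ for which some $S$-bit algorithm achieves $\operatorname{Res}(x)\le\epsilon$ with probability at least $1/2$ on every instance satisfying Assumption 1. Replacing $A_i$ by $\kappa A_i(\cdot/\kappa)$ shows that $T(S)$ depends on $R$ and $\epsilon$ only through $K$.

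## 2 Algorithm and hard instance

We first describe the method against which the lower bound is measured. It applies regularized proximal point steps to the primal–dual operator of [10] and solves each step by SVRG, in the spirit of [5, 11]. The brackets $[\cdot]$ denote a deterministic rounding specified in Sect. 6.1.

**Algorithm 1** Primal–dual proximal point method, for $R=1$

1. **Input:** $q=1-\epsilon/8$, $H=\lceil\frac8\epsilon\log\frac8\epsilon\rceil$, and $z_0^0=\dots=z_n^0=0$.
2. **for** $t=0,\dots,H$ **do**
3. &emsp; Let $u_i^t(x)=(I-J_{A_i})(z_i^t+x)$.
4. &emsp; Use SVRG to find an approximate zero $x^t$ of $x-z_0^t+\sum_iu_i^t(x)$.
5. &emsp; Set $z_0^{t+1}=[qx^t]$ and $z_i^{t+1}=[q\,u_i^t(x^t)]$ for $i=1,\dots,n$.
6. **end for**; return $x^H$.

One may store the table $z_1^t,\dots,z_n^t$. Alternatively, one may store the snapshots $x^0,\dots,x^{t-1}$ and rebuild $z_i^t$ with $t$ calls whenever it is needed.

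The hard instance forces this kind of recomputation. It consists of *ports*, through which the operators exchange information, and *locks*, which must be opened to keep that exchange going.

Let $n$ be even and large, let $N$ be a multiple of $16$, and let $2\le m\le N$. Put

$$\delta=\frac1{4N},\qquad D=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad D'=\Big\lfloor\frac d{2nN}\Big\rfloor .$$

**Ports.** Fix a $16$-regular graph as in Sect. 1.2. A port is a pair $p=(j,l)$ with $1\le j\le n$ and $1\le l\le N$. Its sender is $j$. The receivers of $(j,1),(j,2),\dots$ run cyclically through the neighbors of $j$. Thus each index has $N$ outgoing and $N$ incoming ports.

We divide the coordinates of $v\in\mathbb R^d$ into one block $v[p]\in\mathbb R^{D'}$ for each port, lock blocks $v[1],\dots,v[m]\in\mathbb R^D$, and an unused remainder. Each port has an independent uniformly random unit vector $g_p\in\mathbb R^{D'}$. Define the $1$-Lipschitz function

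$$a_p(v)=\big(\langle g_p,\Pi_1v[p]\rangle-\delta\big)_+\in[0,1].$$

We say that $v$ *misses* $p$ if $\langle g_p,v[p]\rangle\le\delta\|v[p]\|$. In that case $a_p(\kappa v)=0$ for all $\kappa>0$.

**Locks.** The indices $2j-1$ and $2j$ share lock $j$. It consists of independent Haar orthogonal $D\times D$ matrices $U_{j,1},\dots,U_{j,m-1}$. For either of these indices $i$, and a fixed unit vector $e\in\mathbb R^D$, put

$$\Gamma_{i,k}=U_{j,k},\qquad s_{i,1}=(-1)^ie,\qquad s_{i,k+1}=U_{j,k}s_{i,k}.$$

Define

$$t_{i,1}(v)=5s_{i,1},\qquad t_{i,k+1}(v)=\Gamma_{i,k}(v[k]),\qquad \theta_i(v)=\big(\tfrac12\langle s_{i,m},\Pi_4v[m]\rangle-1\big)_+ .$$

The function $\theta_i$ is $\frac12$-Lipschitz in $v[m]$ and takes values in $[0,1]$. A query $(i,v)$ *opens* $i$ if $\theta_i(v)>0$. This requires $\langle s_{i,m},v[m]\rangle>\frac12\|v[m]\|$.

The sequence $t^*_{i,1}=5s_{i,1}$, $t^*_{i,k+1}=\Gamma_{i,k}(t^*_{i,k})$ satisfies

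$$\|t^*_{i,k}\|\le5,\qquad\sum_it^*_{i,k}=0,\qquad\theta_i(v)=1\ \text{ if } v[m]=t^*_{i,m}. \tag{2}$$

**Operators.** List the $N$ numbers $a_p(v)$ for the incoming ports of $i$, together with two copies of $\theta_i(v)$. Delete one largest and one smallest entry. Call the remaining entries

$$b_{(i,1)}(v)\ge\dots\ge b_{(i,N)}(v).$$

Define $\Phi_i(v)$ block by block as

$$\Phi_i(v)=\begin{cases}b_p(v)g_p&\text{on an outgoing port } p \text{ of } i,\\ 0&\text{on an incoming port of } i,\\ -t_{i,k}(v)&\text{on lock block } k,\\ v&\text{elsewhere.}\end{cases}$$

Write $\Delta$ for the difference between values at two points. Since sorting and the maps $\Gamma_{i,k}$ are nonexpansive,

$$\sum_{p\text{ out}}|\Delta b_p|^2+\sum_{k}\|\Delta t_{i,k}\|^2\le\sum_{p\text{ in}}\|\Delta v[p]\|^2+\sum_k\|\Delta v[k]\|^2. \tag{3}$$

Hence $\Phi_i$ is nonexpansive. We let $A_i$ be the operator with $J_{A_i}=(I+\Phi_i)/2$.

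Sorting makes the operator count its inputs. Suppose at most $f$ incoming values $a_p(v)$ are positive. Then only the first $f+1$ outgoing values can be positive, and only the first $f-1$ if the query does not open $i$. This holds however large the query is.

## 3 Complexity analysis

We begin by showing that an approximate solution must be correlated with many port directions. Apart from nonexpansiveness, the proof uses only property (2) of the locks.

**Lemma 3.1** *The operators of Sect. 2 satisfy Assumption 1 with $R_0=6\sqrt{nN}$. If at least $n/2$ indices have an incoming port that $x$ misses, then $\operatorname{Res}(x)>R_0/(144N)$.*

*Proof* Consider the map on $[0,1]^{nN}$ that sends $(b_p)$ to the outgoing values produced by $a_p=(b_p-\delta)_+$ and $\theta_i=1$. It is continuous, so it has a fixed point $b^*$.

Let $x^*[p]=\frac12b_p^*g_p$, with all other blocks of $x^*$ equal to zero. Let $u_i^*$ equal $\frac12b_p^*g_p$ on incoming ports, $-\frac12b^*_pg_p$ on outgoing ports, $t^*_{i,k}$ on lock blocks, and zero elsewhere. Then $\Phi_i(x^*+u_i^*)=x^*-u_i^*$ and $\sum_iu_i^*=0$. The total squared norm is at most $\frac34nN+25nm\le R_0^2$.

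For the second claim, take any $u_i\in A_i(y_i)$ and put

$$r=\sum_iu_i,\qquad e_i=y_i-x,\qquad v_i=y_i+u_i,\qquad\varrho^2=\|r\|^2+\sum_i\|e_i\|^2.$$

We have $\Phi_i(v_i)=y_i-u_i$. Below, all quantities that belong to operator $i$ are evaluated at $v_i$.

First consider a port $p$ with sender $j$ and receiver $i$. We have $u_i[p]=y_i[p]$ and $u_j[p]=y_j[p]-b_pg_p$, while all other $u_l[p]$ vanish. Therefore

$$v_i[p]=2x[p]+2e_i[p]=b_pg_p+r[p]+e_i[p]-e_j[p]. \tag{4}$$

It follows that $a_p\ge b_p-\delta-\|r[p]+e_i[p]-e_j[p]\|$. Summing over ports and using Cauchy–Schwarz gives

$$\sum_p(b_p-a_p)\le\frac n4+\sqrt{3nN}\,\varrho. \tag{5}$$

Next consider lock block $k$, where $u_i[k]=y_i[k]+t_{i,k}$. With a bar denoting the average over $i$, we obtain

$$v_i[k]=(t_{i,k}-2\bar t_k)+2\big(r[k]/n+e_i[k]-\bar e[k]\big).$$

The map $(t_i)_i\mapsto(t_i-2\bar t)_i$ is an isometry, and it fixes $(t^*_{i,k})_i$ by (2). The second term, stacked over $i$, has norm at most $2\varrho_k$, where $\varrho_k^2$ is the contribution of block $k$ to $\varrho^2$. Induction on $k$ yields

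$$\Big(\sum_i\|v_i[m]-t^*_{i,m}\|^2\Big)^{1/2}\le2\sum_k\varrho_k\le2\sqrt m\,\varrho .$$

By (2) and the Lipschitz bound on $\theta_i$, we get $\sum_i(1-\theta_i)\le\sqrt{nm}\,\varrho$.

Finally, the two entries deleted by operator $i$ sum to at most $1+\min_{p\text{ into }i}a_p$. Hence

$$\sum_p(b_p-a_p)\ge\sum_i\Big(1-\min_{p\text{ into }i}a_p\Big)-2\sum_i(1-\theta_i). \tag{6}$$

If $x$ misses an incoming port of $i$, then (4) bounds the minimum by $2\|e_i\|$. So the right side of (6) is at least $n/2-2\sqrt n\,\varrho-2\sqrt{nm}\,\varrho$. Comparing with (5) gives $n/4\le(4+\sqrt3)\sqrt{nN}\,\varrho$. Thus $\operatorname{Res}(x)\ge\frac1{23}\sqrt{n/N}>R_0/(144N)$. $\square$

### 3.1 Progress on the ports

We associate counters $h_i\in\{0,\dots,N\}$ with a run of an algorithm. Initially they are zero. A port $(j,l)$ is *exposed* if $l\le h_j$, and $f_i$ denotes the number of exposed incoming ports of $i$. After a query that opens $i$, we update the counters in two steps.

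1. Replace $h_i$ by $\max\{h_i,\min\{N,f_i+1\}\}$.
2. While some $j$ has $h_j<f_j-1$, increase $h_j$ by one.

Other queries leave the counters unchanged. Since the $f_i$ never decrease, between queries we always have

$$f_i-1\le h_i\le f_i+1,\qquad\sum_ih_i=\sum_if_i. \tag{7}$$

**Lemma 3.2** *For any algorithm making $T$ calls, the output misses every unexposed port with probability at least $1-(T+1)nNe^{-D'\delta^2/2}$.*

*Proof* Fix the seed and the locks. Run the algorithm against a modified oracle that replaces $a_p(v)$ by zero on unexposed ports. By the counting property and (7), every port with a positive outgoing value in an answer is exposed once the counters have been updated.

Thus the modified run depends only on exposed directions. Conditionally on its history, the other $g_p$ are independent and uniform. By the spherical cap bound and a union bound, with the stated probability every query and the output miss all ports that are unexposed at that time. On this event, induction shows that the true and modified runs coincide. $\square$

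The next lemma is deterministic. It shows that opening a minority of the operators gives little progress, however often they are opened.

**Lemma 3.3** *If at most $n/4$ distinct indices are opened during an interval of queries, then $\sum_ih_i$ increases by at most $144n$ during that interval.*

*Proof* Let $h,f$ and $h',f'$ be the values before and after the interval, and put $\xi=h'-h\ge0$.

Suppose $i$ is not opened and $\xi_i>0$. Then $h_i$ was increased only in step 2, so $h_i'=f_i'-1$. By (7), the numbers $h_i'-f_i'$ are at most one and sum to zero. At most $n/2$ of them can equal $-1$. Consequently $\xi$ has at most $3n/4$ nonzero entries, and $\|\xi\|_1^2\le\frac34n\|\xi\|^2$.

Let $W$ be the adjacency matrix of the graph divided by $16$. The eigenvalue bound gives

$$\langle\xi,W\xi\rangle\le\tfrac12\|\xi\|^2+\tfrac1{2n}\|\xi\|_1^2\le\tfrac78\|\xi\|^2.$$

Of the $\xi_j$ newly exposed ports of $j$, at most $\xi_j/16+1$ go to any one neighbor. Together with (7), this gives

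$$\xi_i\le f_i'-f_i+2\le(W\xi)_i+18.$$

Multiplying by $\xi_i$ and summing yields $\|\xi\|^2\le144\|\xi\|_1$. Since $\|\xi\|_1^2\le n\|\xi\|^2$, we conclude that $\|\xi\|_1\le144n$. $\square$

### 3.2 Cost of opening the locks

A lock can be opened with about $m$ calls, or with about $D$ stored bits. The following estimate shows that, for many locks together, one of these two costs must be paid.

**Lemma 3.4** *Let $D\ge1100m^2$ and fix the port directions. A deterministic procedure with unlimited memory, chosen independently of the locks, opens more than $n/4$ distinct indices in $Q=\lfloor n(m-1)/16\rfloor$ calls with probability at most $e^{-nD/1000}$.*

*Proof* We count a call to either index of a pair as a query to its lock. At most $n/16$ locks receive $m$ or more queries. Call a lock *picked* if one of its first $m-1$ queries is an opening query. If at most $n/16$ locks are picked, then at most $n/8$ locks, and so at most $n/4$ indices, are opened.

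Define the *pattern* $\pi$ of the run as follows. If lock $j$ is picked, $\pi_j<m$ is the position of the first opening query among the queries to that lock. Otherwise $\pi_j=m$. There are at most $m^{n/2}$ patterns.

Fix a pattern with more than $n/16$ picked locks. Consider the modified run that uses $\theta_i=0$ for the first $\pi_j-1$ queries to lock $j$, and answers correctly afterwards. If the true run has pattern $\pi$, the two runs coincide.

We reveal the matrices gradually during the modified run. Consider one lock and drop its index, writing $s_1=e$ and $s_{k+1}=U_ks_k$. When its $k$th query has been chosen, with $k<m$, we perform *step $k$*, which reveals all of $U_k$. We then reveal the products $U_lv[l]$ required by this query.

If $k=\pi_j$, we immediately perform the remaining steps using dummy zero queries, and only then compute $\theta_i$. Each lock undergoes at most $m-1$ steps. The true $\theta_i$ is evaluated only after the whole lock has been revealed.

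Let $I_k$ be the span of block $k$ of the first $k-1$ queries, and put $\alpha_k=\|P_{I_k}s_k\|$, where $P$ denotes orthogonal projection. Then $\alpha_1=0$.

Just before step $k$, both $s_k$ and $I_{k+1}$ are known, while $U_k$ has been accessed only on $I_k$. By invariance of Haar measure, $U_k$ is conditionally uniform among orthogonal matrices with this action on $I_k$. Therefore

$$s_{k+1}=U_kP_{I_k}s_k+\sqrt{1-\alpha_k^2}\;\nu,$$

where $\nu$ is conditionally uniform on the unit sphere of $(U_kI_k)^\perp$. Let $Y$ be the orthogonal complement of $U_kI_k$ in $I_{k+1}+U_kI_k$. It is known before the step and has dimension less than $m$. Projecting $s_{k+1}$ onto $U_kI_k\oplus Y$ gives

$$\alpha_{k+1}^2\le\alpha_k^2+\beta,\qquad\beta=\|P_Y\nu\|^2. \tag{8}$$

Let $G$ be a standard Gaussian vector in $(U_kI_k)^\perp$, a space of dimension at least $D/2$. Its norm and direction are independent. Jensen's inequality therefore gives, conditionally on the past,

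$$\mathbb E\,e^{D\beta/8}\le\mathbb E\,e^{\|P_YG\|^2/4}\le2^{m/2}.$$

There are at most $nm/2$ steps over all locks. The sum $B$ of the corresponding values of $\beta$ thus satisfies $\mathbb E\,e^{DB/8}\le2^{nm^2/4}$.

Suppose the true run has pattern $\pi$. For each picked lock, $I_m$ contains the last block of an opening query, so $\alpha_m>1/2$. By (8), $B>n/64$. Markov's inequality and a union bound over patterns give the probability bound

$$m^{n/2}\,2^{nm^2/4}\,e^{-nD/512}\le e^{nm^2-nD/512}\le e^{-nD/1000}.\qquad\square$$

### 3.3 The tradeoff

**Theorem 3.1** *There are absolute constants $c,C>0$ such that, if $n\ge C$, $K\ge C$, $d\ge CnK^3\log(nK)$ and $1\le S\le c\,nd$, then*

$$T(S)\ge c\,nK\min\Big\{K,\frac{nd}S\Big\}.$$

The upper bounds follow from standard arguments, given in the appendix.

**Theorem 3.2** *Let Assumption 1 hold, let $K\ge2$, and put $\Lambda=\log(2nK)$. Algorithm 1 achieves $\operatorname{Res}(x)\le\epsilon$ with probability at least $1/2$ using either*

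(a) *$O(nd\Lambda)$ bits and $O(nK\Lambda^2)$ calls, or*

(b) *$O(Kd\Lambda^2)$ bits and $O(nK^2\Lambda^3)$ calls.*

The two theorems immediately give the following.

**Corollary 3.1** *Let $n,K,d$ be as in Theorem 3.1.*

(a) *If $T(S)\le PnK$ with $1\le P<cK$, then $S\ge c\,nd/P$.*

(b) *If $C'Kd\Lambda^2\le S\le nd/K$, for a large absolute constant $C'$, then $T(S)=\tilde\Theta(nK^2)$.*

**Remark 3.1** To compare with the usual averaged form, put $B_i=\sqrt nA_i$ and write (1) as $0\in\frac1n\sum_iB_i(x)$. The oracle becomes the resolvent of $B_i$ with step size $1/\sqrt n$. Replacing both sums in the residual by averages changes the target to $\bar\epsilon=\epsilon/\sqrt n$. Then $nK=\sqrt nR/\bar\epsilon$ and $nK^2=R^2/\bar\epsilon^2$. Thus, in the range of Corollary 3.1(b), the complexity falls back to the $\bar\epsilon^{-2}$ scale of stochastic approximation.

*Proof of Theorem 3.1* We may assume $n$ is even, since otherwise we can set $A_n=0$. Use the instance of Sect. 2 with

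$$N=16\Big\lfloor\frac K{2304}\Big\rfloor,\qquad m=\min\Big\{N,\Big\lfloor\frac{nd}{8000S}\Big\rfloor\Big\}.$$

By scaling, take $R=R_0$, so that $\epsilon\le R_0/(144N)$. For suitable $c$ and $C$, we have

$$N\ge288,\qquad m\ge2,\qquad D\ge\frac d{4m}\ge1100m^2,\qquad S\le\frac{nD}{2000}.$$

Consider an $S$-bit algorithm with $T=\lfloor N/288\rfloor Q$ calls. Divide its run into epochs of $Q$ calls.

Fix the seed and the port directions. For a fixed epoch and a fixed memory state at its start, the continuation is a deterministic procedure that does not depend on the locks. Apply Lemma 3.4 and take a union bound over all epochs and all $2^S$ states. Except with probability

$$N2^Se^{-nD/1000}\le Ne^{-nD/2000}\le\tfrac18,$$

none of these continuations opens more than $n/4$ indices. In particular, this covers the states that actually occur, although they depend on the locks.

On this event, Lemma 3.3 gives $\sum_if_i=\sum_ih_i\le nN/2$ at termination. So at least $n/2$ indices have an unexposed incoming port.

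Since $D'\ge d/(4nN)$ and $T\le nN^2$, the assumption on $d$ makes the failure probability in Lemma 3.2 at most $1/8$. By Lemma 3.1, the output has residual greater than $\epsilon$ with probability at least $3/4$ over the instance and the seed. Some fixed instance therefore defeats the algorithm.

Finally, $T$ is at least an absolute constant times $nNm$, which proves the claim. $\square$

## 4 Extensions

We give two extensions. Their proofs are in Sect. 6.2.

### 4.1 Lipschitz problems with local variables

Consider the unconstrained VI $F(z)=0$, where $F=\frac1n\sum_iF_i$ and $z=(x,w_1,\dots,w_n)\in(\mathbb R^d)^{n+1}$. We suppose that $F_i$ depends only on $(x,w_i)$ and vanishes outside these two blocks. This structure occurs in two-stage problems, and in Lagrangians with one block of multipliers per component.

An oracle call now returns $F_i(x,w_i)$. The algorithm must output only the shared variable $x$, so it is free to discard and recompute the local variables. The oracle involves no step size.

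**Theorem 4.1** *Consider such problems with monotone $F_i$, a zero of $F$ of norm at most $R$, and*

$$\frac1n\sum_i\|F_i(z)-F_i(z')\|^2\le L^2\|z-z'\|^2\qquad\forall z,z'.$$

*Put $K=LR/(\sqrt n\,\epsilon)$, and let $n,K,d,S$ satisfy the hypotheses of Theorem 3.1. Suppose an $S$-bit algorithm achieves $\inf_w\|F(x,w)\|\le\epsilon$ with probability at least $1/2$ on every such problem. Then its number of calls is at least*

$$c\min\Big\{\frac{L^2R^2}{\epsilon^2},\ \frac{nd}S\cdot\frac{\sqrt nLR}\epsilon\Big\}.$$

For comparison, $\tilde O(n+\sqrt nLR/\epsilon)$ calls suffice for a method that stores a constant number of copies of the whole vector $z$ [11].

### 4.2 Varying step sizes

We return to (1). With a different lock, a polynomial tradeoff persists when the algorithm chooses its step sizes.

**Theorem 4.2** *Let $\lambda_0\in(0,1]$, and allow calls to $J_{\lambda A_i}$ with any adaptively chosen $\lambda\ge\lambda_0$. Put $M=\min\{K,(nd/S)^{1/3}\}$. There are absolute constants $c,C>0$ such that, under the hypotheses of Theorem 3.1 and the condition $\lambda_0M\ge C\log M$,*

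$$T(S)\ge c\,nK\,\frac{\lambda_0M}{\log M}.$$

## 5 Conclusion

For finite-sum monotone inclusions with fixed-step resolvents in high dimension, we showed that the variance reduced complexity requires a table of nearly $n$ vectors. We also determined the complexity, up to logarithms, for memory between roughly $K$ and $n/K$ vectors.

We have no matching upper bound between $n/K$ and $n$ vectors. Our resolvent theorems make no claim when step sizes may be as small as $1/K$. For subdifferentials of Lipschitz convex functions, small steps are known to give optimal rates through smoothing [23]. Finally, our instances are general monotone operators, and the proofs do not cover the subclasses arising from convex minimization or convex–concave saddle functions.

## 6 Appendix

### 6.1 Proofs for Sect. 3

*Proof of Theorem 3.2* Scale so that $R=1$. The rounding $[v]$ applies $\Pi_3$ and then rounds each coordinate toward zero to a multiple of $\zeta/\sqrt d$. Here $\zeta$ is a sufficiently large fixed power of $\epsilon/(2n)$.

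Since $I-J_{A_i}$ is nonexpansive and maps $x^*+u_i^*$ to $u_i^*$, all intermediate vectors have norm $O(n)$. We store them on the same grid. By a volume bound, each takes $O(d\Lambda)$ bits.

*Outer loop.* The operator

$$\mathbf M(x,u)=\Big(\sum_iu_i,\ (A_i^{-1}u_i-x)_i\Big)$$

is maximally monotone, being the sum of a maximally monotone operator and a skew linear map. It has a zero of norm at most one. If $\hat x^t$ is the exact zero in step 4, then $J_{\mathbf M}z^t=(\hat x^t,u^t(\hat x^t))$.

Let $\bar z$ be the fixed point of the contraction $qJ_{\mathbf M}$, and put $\bar p=J_{\mathbf M}\bar z$. Then $-(1-q)\bar p\in\mathbf M\bar p$, so monotonicity gives $\|\bar p\|\le1$.

Put $\eta=\epsilon^2/64$. As long as the inner solves satisfy

$$\|x^t-\hat x^t\|\le\frac\eta{4n}, \tag{9}$$

we have $\|z^{t+1}-qJ_{\mathbf M}z^t\|\le\eta$. Hence $\|z^t-\bar z\|\le q^t+\epsilon/8$ and $\|J_{\mathbf M}z^t\|\le2+\epsilon/8$. In particular, the projections in step 5 are inactive and $\|\hat x^t\|\le3$.

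At $t=H$ we obtain

$$\|z^H-J_{\mathbf M}z^H\|\le\|z^H-\bar z\|+\|\bar z-\bar p\|\le3\epsilon/8.$$

Take $u_i=u_i^H(x^H)$ and $y_i=z_i^H+x^H-u_i$, so that $u_i\in A_i(y_i)$. By (9), the vector $(\sum_iu_i,(y_i-x^H)_i)$ is within $\eta$ of $z^H-J_{\mathbf M}z^H$. Thus $\operatorname{Res}(x^H)\le\epsilon$.

*Inner loop.* Drop the index $t$. Put $E_i(x)=x-z_0+nu_i(x)$, $E=\frac1n\sum_iE_i$, and $V(x)=\langle E(x),x-\hat x\rangle$. Firm nonexpansiveness of the $u_i$ gives

$$\|x-\hat x\|^2\le V(x),\qquad\frac1n\sum_i\|E_i(x)-E_i(\hat x)\|^2\le2nV(x).$$

One SVRG round starts from its snapshot $w$ and makes $25n$ steps

$$x^+=\big[x-\tau(E_i(x)-E_i(w)+E(w))\big],\qquad\tau=\frac1{10n},$$

with $i$ uniform. The estimator has mean $E(x)$ and second moment at most $4n(V(x)+V(w))$. Including the rounding errors,

$$\mathbb E\|x^+-\hat x\|^2\le\|x-\hat x\|^2-\frac4{25n}V(x)+\frac1{25n}V(w)+O(\zeta).$$

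Choose the next snapshot $w^+$ uniformly among the points from which these steps start. Summing gives $\mathbb EV(w^+)\le\frac12V(w)+O(n\zeta)$.

Since $V(0)=O(n)$, Markov's inequality shows that $O(\Lambda)$ rounds ensure (9) with probability at least $1-1/(2H+2)$. A union bound covers all outer iterations.

There are $O(nK\Lambda^2)$ evaluations of the maps $u_i^t$. With the table, each costs one call and $O(n)$ vectors are stored. With snapshots, each costs at most $H+1$ calls and $O(H)$ vectors are stored. $\square$

### 6.2 Proofs for Sect. 4

*Proof of Theorem 4.1* Use the construction and the parameters from the proof of Theorem 3.1, adding a zero component if $n$ is odd. Let $v_i$ have the port blocks of $x$ and the lock blocks of $w_i$. Define $G_i(z)$ to equal

- $\frac12x[p]$ on each incoming port $p$ of $i$, in the variable $x$;
- $\frac12x[p]-b_p(v_i)g_p$ on each outgoing port $p$ of $i$, in the variable $x$;
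- $w_i[k]-t_{i,k}(v_i)$ on lock block $k$ of the variable $w_i$;

and zero elsewhere.

Take two points. Let $\alpha$ be the norm of their difference on the incoming ports of $i$ and the lock blocks of $w_i$. Define $\alpha'$ in the same way with outgoing ports. By (3),

$$\langle\Delta G_i,\Delta z\rangle\ge\tfrac12(\alpha^2+\alpha'^2)-\alpha\alpha'\ge0.$$

So $G_i$ is monotone. Inequality (3) also gives $\sum_i\|\Delta G_i\|^2\le4\|\Delta z\|^2$.

The sum $G=\sum_iG_i$ has blocks $x[p]-b_pg_p$ and $w_i[k]-t_{i,k}$. It vanishes at $x[p]=b_p^*g_p$, $w_i[k]=t^*_{i,k}$, a point of norm at most $R_0$. For any $z$, with $\varrho=\|G(z)\|$, we have

$$\sum_p(b_p-a_p)\le\frac n4+\sqrt{nN}\,\varrho,\qquad\sum_i(1-\theta_i)\le\tfrac12\sqrt{nm}\,\varrho .$$

The second bound follows from $\|w_i[m]-t^*_{i,m}\|\le\sum_k\|w_i[k]-t_{i,k}\|$. If $x$ misses an incoming port of at least $n/2$ indices, then (6) gives $\varrho\ge\frac18\sqrt{n/N}=R_0/(48N)$ for every $w$.

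A call to $G_i$ gives the same information as the call $(i,v_i)$ in Sect. 2. Hence Lemmas 3.2–3.4 and the epoch argument apply unchanged.

Finally, set $F_i(z)=\frac12L\sqrt n\,\kappa\,G_i(z/\kappa)$ with $\kappa=R/R_0$. These components satisfy the assumptions of the theorem. The residual bound becomes $LR/(96\sqrt nN)>\epsilon$. $\square$

*Proof of Theorem 4.2* We change only the locks. For each lock, choose independent uniform unit vectors $s_1,\dots,s_m\in\mathbb R^D$. For its two indices, put $s_{i,k}=(-1)^is_k$ and

$$\Gamma_{i,k}(w)=\big(\langle s_{i,k},\Pi_5w\rangle-1/m\big)_+\,s_{i,k+1}.$$

These maps are nonexpansive, and $t^*_{i,k}=(5-\frac{k-1}m)s_{i,k}$ satisfies (2). So Lemma 3.1 still holds.

For a query point $y$, we have $J_{\lambda A_i}(y)=\frac12(v+\Phi_i(v))$, where $v$ is the unique solution of

$$v=\hat y-\gamma\Phi_i(v),\qquad\hat y=\frac{2y}{1+\lambda},\qquad\gamma=\frac{1-\lambda}{1+\lambda}.$$

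We say that the query opens $i$ if $\theta_i(v)>0$. On incoming ports, $v[p]=\hat y[p]$, and the lock blocks of $v$ do not depend on the port directions. Therefore Lemmas 3.2 and 3.3 also remain valid. It remains to replace Lemma 3.4.

Write $t_{i,k}(v)=\tau_ks_{i,k}$ with $0\le\tau_k\le5$. Then $v[k]=\hat y[k]+\gamma\tau_ks_{i,k}$. Suppose that

$$|\langle s_k,y[k]\rangle|\le\frac{\|y[k]\|}{20m}. \tag{10}$$

Since $\|\hat y[k]\|\le\|v[k]\|+5$, we get $\langle s_{i,k},\Pi_5v[k]\rangle\le\gamma_+\tau_k+1/(2m)$. As $\gamma_+\le e^{-2\lambda_0}$, this implies

$$\tau_{k+1}\le\Big(e^{-2\lambda_0}\tau_k-\frac1{2m}\Big)_+. \tag{11}$$

Put $\ell=\lceil\log(10m)/(2\lambda_0)\rceil$ and $m'=\lfloor(m-1)/\ell\rfloor$. For $j\le m'$, call the $j$th query to a lock *lucky* if (10) fails for some $k>(j-1)\ell$. If it is not lucky, then (11) gives $\tau_k=0$ for all $k>j\ell$. Such a query is not an opening query, and its answer involves only the vectors $s_1,\dots,s_{j\ell}$ of the lock.

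As in Lemma 3.4, fix a pattern that specifies the first lucky query of each lock, if there is one. In the modified run, reveal the whole lock once that query has been chosen, or at query $m'+1$ if the pattern specifies none. Answer each earlier query $j$ with $\theta_i=0$ and $\tau_k=0$ for $k>j\ell$.

The modified run agrees with the true run whenever the latter has the given pattern. Each designated query is lucky with conditional probability at most $2me^{-D/(800m^2)}$. The probability that more than $n/16$ locks have a lucky query is therefore at most

$$m^{n/2}\big(2me^{-D/(800m^2)}\big)^{n/16}\le e^{-nD/(20000m^2)},$$

by the assumption on $d$. Outside this event, $Q=\lfloor nm'/16\rfloor$ calls open at most $n/4$ indices.

Choose $N$ as before and $m=\min\{N,\lfloor\frac1{60}(nd/S)^{1/3}\rfloor\}$. Then $S\le nD/(40000m^2)$. The union bound over epochs and states has failure probability at most $Ne^{-nD/(40000m^2)}\le1/8$. The proof of Theorem 3.1 now gives $T(S)>\lfloor N/288\rfloor Q$. The hypothesis $\lambda_0M\ge C\log M$ ensures that $m'$ is at least an absolute constant times $\lambda_0M/\log M$, which completes the proof. $\square$
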